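# One Matrix Is Enough: Batch Normalization with Tied Weights at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network with batch normalization and random orthogonal weights orthogonalizes its input and has bounded gradients at any depth. The known proof draws a new matrix at each layer and averages over it. We ask: "Do these properties survive when every layer uses the *same* matrix?" We show that they do. With high probability, one Haar orthogonal $d\times d$ matrix, reused at all layers, orthogonalizes *every* non-degenerate batch at an exponential rate, with a time constant of $O(d\log^2 d)$ layers. The gradient of each layer stays bounded in depth. No choice of orthogonal weights improves the time constant by more than the logarithmic factor. We also characterize exactly which matrices work. Finally, when $d$ is a power of four, a single Hadamard matrix orthogonalizes doubly exponentially fast.

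## 1 Introduction

How much randomness does a deep network need at initialization? Most theories of signal propagation assume independent layers, so that the representations form a Markov chain. Recurrent and equilibrium networks instead apply one matrix many times (Arjovsky et al., 2016; Bai et al., 2019), sometimes with batch normalization (BN) inside the loop (Ioffe and Szegedy, 2015; Cooijmans et al., 2017).

Independence is central to the theory of BN. Meterez et al. (2024) proved that a linear BN network with Haar orthogonal weights avoids both rank collapse and gradient explosion. Their argument computes the average progress of a layer over a rotation that is independent of its input. With tied weights, the input of each layer depends on the rotation, and the network is a deterministic dynamical system. It can stall: a tied permutation or Walsh–Hadamard matrix leaves some batches ill-conditioned forever. This raises the question:

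<p align="center"><i>Can one matrix, repeated at every layer, orthogonalize all batches without gradient explosion?</i></p>

**Contributions.** We prove that a typical orthogonal matrix does so at nearly the best possible speed. Let $d$ be the width and $\phi$ the isometry gap of the input. The table compares our bounds with those of Meterez et al. (2024).

| | Meterez et al. | This paper |
|---|---|---|
| Haar matrices used | one per layer | one in total |
| Guarantee | fixed input, in expectation | all inputs at once, with high probability |
| Decay length of the gap | $O(d^2(1+d\phi))$ | $O(d\log^2 d\,(1+d\phi))$ |
| Log-gradient of a layer | $O(d^5(1+\phi^3))$ | $O(d^{3/2}\log d\,(1+\phi))$ |

The proof has two parts. First, we show that the nonlinear network orthogonalizes all inputs if and only if its matrix satisfies a linear *observability* condition. Second, we show that a Haar matrix is observable within $O(d)$ steps, with a condition number independent of $d$.

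We also identify an exact depth threshold. Fewer than $d/2$ orthogonal layers leave the gap of some inputs unchanged. For $d$ a power of four, $d/2$ copies of one Hadamard matrix square the gap, up to a factor depending on the width.

Like Meterez et al., we treat linear activations at initialization. The paper is theoretical, and we do not optimize absolute constants.

## 2 Related work

**Batch normalization in depth.** With Gaussian weights, BN makes representations approximately orthogonal (Daneshmand et al., 2021), but gradients explode (Yang et al., 2019). Joudaki et al. (2023) introduced the isometry gap and showed that normalization cannot increase it. We use this monotonicity, and we follow Meterez et al. (2024) in summing the log-norms of the BN Jacobians. Soleymani et al. (2026) construct orthogonal BN networks with Lipschitz constant exponential in depth. Their inputs approach rank deficiency as the depth grows, which is consistent with our bound.

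**Tied weights.** Mean-field analyses of recurrent networks either replace the tied matrix by independent copies (Chen et al., 2018) or fix the depth as the width grows (Yang, 2019). Our phenomenon occurs at depths proportional to the width and beyond.

**Tomography from a single evolution.** Our observability condition is a real version of informational completeness in dynamical quantum tomography. Qualitative criteria and genericity results are known (Merkel et al., 2010; Kech, 2016; Peruzzo et al., 2025), and the almost-sure part of Theorem 3 is a variant of them. González Avella et al. (2024) generate exact and approximate designs from powers of specially constructed unitaries. We know of no earlier dimension-free conditioning bound for $O(d)$ powers of a Haar matrix. Our Hadamard matrix is due to Gow (2014). The orthogonality of measurements in mutually unbiased bases is classical (Wootters and Fields, 1989).

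**Proof techniques.** Our dyadic estimates adapt the Rademacher–Menshov argument and the interval splitting of Young (1936). A similar logarithmic loss appears for the cyclic Kaczmarz method (Oswald and Zhou, 2015). Localization in frequency follows the wave-packet criterion of Ramdani et al. (2005). We also use the comparison of Haar and Gaussian matrices by polar decomposition (Marcus and Pisier, 1981), and the net and small-ball method (Litvak et al., 2005).

## 3 Main results

Let $n\ge d\ge2$, $X_0\in\mathbb R^{d\times n}$ and $W\in\mathbb O_d$. The tied network is

$$X_{\ell+1}=\mathrm{BN}(WX_\ell),\qquad \mathrm{BN}(X)=\operatorname{diag}(XX^\top)^{-1/2}X. \tag{1}$$

Here $\operatorname{diag}$ sets off-diagonal entries to zero. We write $\|\cdot\|$ for the Frobenius norm and $C,c$ for positive absolute constants. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-d^c}$.

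An input is *non-degenerate* if it has rank $d$. Since BN is scale invariant, we rescale it so that $\|X_0\|^2=d$. The isometry gap is then

$$\phi(X_\ell)=\Phi_\ell/d,\qquad \Phi_\ell:=-\log\det(X_\ell X_\ell^\top)\ge0 .$$

It vanishes exactly when $X_\ell X_\ell^\top=I$.

### 3.1 Orthogonalization with a single random matrix

**Theorem 1.** *Let $W$ be Haar distributed on $\mathbb O_d$ and let $\tau=Cd\log^2d$. W.h.p., for all non-degenerate $X_0$ and all $0\le\ell\le L$,*

$$\phi(X_\ell)\le\phi(X_0)\exp\left(1+\Phi_0-\ell/\tau\right), \tag{2}$$

$$\log\left\|\frac{\partial X_L}{\partial X_\ell}\right\|_{op}\le C\sqrt\tau\left(\Phi_0+\sqrt{\Phi_0}\right). \tag{3}$$

The input may be chosen after seeing $W$. It affects the length of the initial delay in (2), but not the subsequent rate. Since the gap is non-increasing, (2) also gives $\phi(X_\ell)\le\phi(X_0)e^{1-\ell/k}$ with $k=\tau(1+d\phi(X_0))$, which is the form used in the table.

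Theorem 1 follows by combining Theorems 2 and 3 below.

### 3.2 Which matrices orthogonalize?

A BN layer reacts only to the diagonal of the Gram matrix. A correlation can therefore be removed only if some power of $W$ moves it onto the diagonal.

Let $\mathcal S$ be the space of traceless symmetric $d\times d$ matrices. For $0<a\le1\le b$, call $W$ *$(T,a,b)$-observable* if

$$a\|B\|^2\le\sum_{k=1}^T\|\operatorname{diag}(W^kBW^{-k})\|^2\le b\|B\|^2\qquad\text{for all }B\in\mathcal S. \tag{4}$$

Call $W$ *observable* if (4) holds for some $T,a,b$.

**Theorem 2.** *If $W$ is $(T,a,b)$-observable, then (2) and (3) hold for all non-degenerate inputs, with*

$$\tau\le C\,\frac{b^2}{a}\,T\log^2(2T).$$

*If $W$ is not observable, then for every $\phi_0>0$ some input has $\phi(X_\ell)=\phi_0$ at all depths.*

Permutations and orthogonal circulant matrices are not observable, because they fix $\mathbf 1\mathbf 1^\top-I$. By a dimension count, neither is any matrix of order at most $d/2$. This includes the Walsh–Hadamard matrix for $d\ge4$.

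*Proof idea of Theorem 2.* Suppose $T$ layers decrease $\Phi$ only slightly. Each layer is then close to a rotation, but adding the $T$ errors would lose a power of $T$. The upper bound in (4) shows that the errors are nearly orthogonal, and dyadic splitting reduces the loss to $\log T$. All $T$ layers therefore inspect nearly the same Gram matrix. By the lower bound in (4), that matrix is close to $I$. The details are in Appendices A and B.

### 3.3 Observability of a Haar matrix

**Theorem 3.** *For every $d\ge2$, a Haar matrix is almost surely observable. W.h.p. it is $(T,c,C)$-observable with $T\le Cd$.*

The inequalities (4) concern about $d^2/2$ directions, and $W$ contains only about $d^2/2$ random parameters. Their terms are strongly dependent.

*Proof idea of Theorem 3.* Over $T$ steps, frequencies of $B\mapsto WBW^\top$ decouple once they are much more than $1/T$ apart. It is enough to control a single diagonal on each short frequency arc. The most crowded frequency is zero, which carries the matrices commuting with $W$. Eigenvalues of a real matrix come in conjugate pairs, so this space has dimension about $d/2$, while a diagonal has $d$ entries. A small-ball estimate with exponent above $1/2$ turns this slack into a uniform lower bound. The details are in Appendix C.

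### 3.4 The depth threshold

**Theorem 4.**

*(i) Let $L<d/2$, and allow an arbitrary orthogonal matrix at each layer. For every $\phi_0>0$, some input with unit rows satisfies $\phi(X_L)=\phi(X_0)=\phi_0$.*

*(ii) Let $d$ be a power of four. There is $W\in\mathbb O_d$ with entries $\pm d^{-1/2}$ for which (2) and (3) hold with $\tau=Cd\log^2d$. Moreover, every non-degenerate input with unit rows satisfies*

$$\Phi_{\ell+d/2}\le C(\log d)^4\,\Phi_\ell^2\qquad\text{for all }\ell\ge0.$$

*In particular, there is $\ell_0\le Cd\log^2d\,(\Phi_0+\log\log d)$ such that $\Phi_{\ell_0+jd/2}\le\exp(-2^j)$ for all $j\ge0$.*

Letting $\phi_0\to0$ in (i) shows that (2) requires $\tau\ge d/2-1$. The time constant in Theorem 1 is thus optimal up to $\log^2d$.

Independent Haar weights do not achieve the rate in (ii) in expectation. For $d>6$ and $\Phi_0\le1/16$, they satisfy

$$\mathbb E\,\Phi_\ell\ge\left(1-\tfrac{8}{d+2}\right)^\ell\Phi_0. \tag{5}$$

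*Proof idea of Theorem 4.* Each basis inspects $d-1$ directions of $\mathcal S$, and $\dim\mathcal S=(d/2+1)(d-1)$. The powers of Gow's matrix inspect mutually orthogonal subspaces that fill $\mathcal S$. One period therefore removes the whole first-order error. Appendix D proves the theorem and (5).

## 4 Implications on training

Let $W_\ell$ denote the copy of $W$ applied to $X_\ell$. Perturbing it by $V$ has the same effect as perturbing $X_\ell$ by $W^\top VX_\ell$, and $\|X_\ell\|_{op}\le\sqrt d$. Hence (3) gives the following bound.

**Corollary 5.** *W.h.p., for every $O(1)$-Lipschitz differentiable loss $\mathcal L$, every non-degenerate input and all $\ell<L$,*

$$\log\|\nabla_{W_\ell}\mathcal L(X_L)\|\le Cd^{3/2}\log d\,(1+\phi(X_0)).$$

This applies directly when the layers are initialized as copies of one matrix and trained separately.

If the parameter stays shared, its gradient is a sum of $L$ such terms and grows at most linearly in depth. Linear growth of the derivative is unavoidable. For orthogonal $X_0$ the network computes $W^LX_0$, and its derivative along $We^{tA}$, with $A=W-W^\top$, is $LW^LAX_0$.

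**Remark 1.** The linear dependence on $\Phi_0$ in (3) is necessary. Take $n=d\ge3$ and $X_0=\operatorname{diag}(s,\dots,s,\sigma,\sigma)$ with $\sigma<1<s$. Let $A$ generate rotations of the last two coordinates. The network maps $X_0e^{tA}$ to $X_Le^{tA}$, so its Jacobian has norm at least $\|X_LA\|/\|X_0A\|$. For observable $W$, this tends to $1/\sigma\ge e^{\Phi_0/4}$.

**Remark 2.** Subtracting row means at every layer is equivalent to centering $X_0$ once. Our guarantees therefore hold with mean subtraction whenever the centered input has rank $d$, which requires $n\ge d+1$.

## 5 Discussion

Orthogonalization and bounded gradients do not require independent layers. They require that the successive bases see every correlation, and one typical rotation achieves this in $O(d)$ steps.

We do not know whether the factor $\log^2d$ in $\tau$, or the factor $\sqrt\tau$ in (3), can be removed. Complex unitary weights are another open case. Their zero-frequency space has dimension $d-1$, so the slack used in Theorem 3 disappears.

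## References

- Adamczak, Litvak, Pajor, Tomczak-Jaegermann (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. arXiv:1012.0294.
- Arjovsky, Shah, Bengio (2016). Unitary evolution recurrent neural networks. ICML.
- Bai, Kolter, Koltun (2019). Deep equilibrium models. NeurIPS.
- Chen, Pennington, Schoenholz (2018). Dynamical isometry and a mean field theory of RNNs. ICML.
- Cooijmans, Ballas, Laurent, Gülçehre, Courville (2017). Recurrent batch normalization. ICLR.
- Daneshmand, Joudaki, Bach (2021). Batch normalization orthogonalizes representations in deep random networks. NeurIPS.
- González Avella, Czartowski, Goyeneche, Życzkowski (2024). Cyclic measurements and simplified quantum state tomography. arXiv:2404.18847.
- Gow (2014). Real mutually unbiased bases and representations of groups of odd order by real scaled Hadamard matrices of 2-power size. arXiv:1410.4059.
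- Ioffe, Szegedy (2015). Batch normalization. ICML.
- Joudaki, Daneshmand, Bach (2023). On the impact of activation and normalization in obtaining isometric embeddings at initialization. arXiv:2305.18399.
- Kech (2016). Dynamical quantum tomography. arXiv:1605.06786.
- Litvak, Pajor, Rudelson, Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. Adv. Math. 195.
- Marcus, Pisier (1981). *Random Fourier Series with Applications to Harmonic Analysis.* Princeton.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge.
- Merkel, Riofrío, Flammia, Deutsch (2010). Random unitary maps for quantum state reconstruction. arXiv:0912.2101.
- Meterez, Joudaki, Orabona, Immer, Rätsch, Daneshmand (2024). Towards training without depth limits: Batch normalization without gradient explosion. ICLR. arXiv:2310.02012.
- Oswald, Zhou (2015). Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl. 478.
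- Peruzzo, Grigoletto, Ticozzi (2025). Reconstructing quantum states and expectations via dynamical tomography. arXiv:2509.24636.
- Ramdani, Takahashi, Tenenbaum, Tucsnak (2005). A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator. J. Funct. Anal. 226.
- Soleymani, Hosseinpourkhoshkbari, Daneshmand, Jaillet (2026). On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775.
- Wootters, Fields (1989). Optimal state-determination by mutually unbiased measurements. Ann. Phys. 191.
- Yang (2019). Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS.
- Yang, Pennington, Rao, Sohl-Dickstein, Schoenholz (2019). A mean field theory of batch normalization. ICLR.
- Young (1936). An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67.

## Table of contents

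- Appendix A proves (2) under observability, and the converse in Theorem 2.
- Appendix B proves (3).
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 4 and (5).

## A Isometry gap decay under observability

Let $f(x)=x-\log(1+x)$. The ratio $f(x)/x^2$ is decreasing, and $f$ is increasing for $x\ge0$. Hence $f(x)\ge\frac14\min(1,x^2)$ for $x>-1$, and $f(x)\le x^2$ for $x\ge-\frac12$. For $B\in\mathcal S$ with $I+B\succ0$, put $D=-\log\det(I+B)=\operatorname{Tr}f(B)$. Then

$$D\le\tfrac1{16}\ \Rightarrow\ \|B\|^2\le4D,\qquad\qquad\|B\|\le\tfrac12\ \Rightarrow\ D\le\|B\|^2. \tag{6}$$

We work in the rotating frame. Define

$$Y_k=W^{-k}X_k,\qquad G_k=Y_kY_k^\top=I+B_k,\qquad P_kB=W^{-k}\operatorname{diag}(W^kBW^{-k})W^k.$$

Then $B_k\in\mathcal S$, and $P_k$ is an orthogonal projection on $\mathcal S$. The recursion (1) becomes

$$Y_k=(I+\xi_k)^{-1/2}Y_{k-1},\qquad\xi_k=P_kB_{k-1}.$$

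The progress at layer $k$ is $\delta_k:=\Phi_{k-1}-\Phi_k=\operatorname{Tr}f(\xi_k)\ge0$.

Let $h=1+\lceil\log_2T\rceil$ and $[T]=\{1,\dots,T\}$. For nonnegative numbers $w_k$ and an interval $J\subset[T]$, write $w(J)=\sum_{k\in J}w_k$.

**Lemma A1 (Long products).** *Suppose $\|\sum_{k\in J}A_k\|^2\le w(J)$ for every interval $J$, and $w([T])\le1/(4h^2)$. Let $M_J$ be the product of the matrices $I+A_k$ over $k\in J$, with later indices on the left. Then*

$$\Big\|M_J-I-\sum_{k\in J}A_k\Big\|\le2h\,w(J),\qquad\|M_J-I\|\le2\sqrt{w(J)}.$$

*Proof.* The first bound implies the second. We show by induction on $j\le h$ that the remainder has norm at most $2j\,w(J)$ when $|J|\le2^j$. For $j=0$ it vanishes.

For the induction step, split $J$ into consecutive halves $J_1,J_2$. Its remainder is the sum of their remainders and $(M_{J_2}-I)(M_{J_1}-I)$. This product has norm at most $4\sqrt{w(J_1)w(J_2)}\le2w(J)$. ∎

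**Lemma A2 (Observing a moving matrix).** *Assume (4). Let $Z_0,\dots,Z_T\in\mathcal S$ satisfy $\|Z_t-Z_s\|^2\le w((s,t])$ for $s<t$. Then*

$$\sum_{k=1}^T\|P_k(Z_{k-1}-Z_0)\|^2\le bh^2w([T]).$$

*Proof.* For $0\le t<T$, put $t_j=2^j\lfloor t/2^j\rfloor$. Then $Z_t-Z_0=\sum_{j=0}^{h-1}(Z_{t_j}-Z_{t_{j+1}})$.

Fix $j$. As $t$ varies, the intervals $(t_{j+1},t_j]$ are equal or disjoint. Group the values of $t$ by their interval and apply the upper bound in (4) to each group. This gives

$$\sum_t\|P_{t+1}(Z_{t_j}-Z_{t_{j+1}})\|^2\le b\,w([T]).$$

Minkowski's inequality over the $h$ values of $j$ concludes the proof. ∎

**Lemma A3 (Progress in one window).** *Assume (4), and let $\gamma=a/(150bh)^2$. Then $\Phi_T\le\Phi_0-\gamma\min(1,\Phi_0)$.*

*Proof.* Put $\delta=\delta([T])$. We may assume $\delta\le1/(16bh^2)$, since otherwise $\delta\ge\gamma$. By (6), $\|\xi_k\|^2\le4\delta_k\le\frac14$.

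For $B\in\mathcal S$ we have $\langle\xi_k,B\rangle=\langle\xi_k,P_kB\rangle$. Taking $B=\sum_J\xi_k$ and using Cauchy–Schwarz and (4), we get

$$\Big\|\sum_{k\in J}\xi_k\Big\|^2\le b\sum_{k\in J}\|\xi_k\|^2\le4b\,\delta(J).$$

Let $A_k=(I+\xi_k)^{-1/2}-I$. For $|x|\le\frac12$ we have $|(1+x)^{-1/2}-1+x/2|\le x^2$, so $\|A_k+\xi_k/2\|\le4\delta_k$. Thus

$$\Big\|\sum_{k\in J}A_k\Big\|\le\sqrt{b\delta(J)}+4\delta(J)\le2\sqrt{b\delta(J)}.$$

Lemma A1, with $w_k=4b\delta_k$, yields

$$\|M_J-I\|\le4\sqrt{b\delta(J)}\le1,\qquad\Big\|M_J-I+\tfrac12\sum_{k\in J}\xi_k\Big\|\le12bh\,\delta(J). \tag{7}$$

Let $r=\|B_0\|$. For $J=(s,t]$ we have $G_t=M_JG_sM_J^\top$. In particular $\|G_s\|_{op}\le4(1+r)$, and so

$$\|B_t-B_s\|\le3\|M_J-I\|\,\|G_s\|_{op}\le48(1+r)\sqrt{b\delta(J)}.$$

Since $P_kB_0=\xi_k-P_k(B_{k-1}-B_0)$, the lower bound in (4) and Lemma A2 give

$$\sqrt a\,r\le2\sqrt\delta+48(1+r)bh\sqrt\delta\le50(1+r)bh\sqrt\delta.$$

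Finally, $r/(1+r)\ge\frac13\min(1,\sqrt{\Phi_0})$. This is immediate for $r\ge\frac12$ and follows from (6) otherwise. ∎

**Proof of (2).** Lemma A3 implies $e^{\Phi_T}-1\le e^{-\gamma}(e^{\Phi_0}-1)$. For $\Phi_0\ge1$ this is direct. For $\Phi_0<1$, use the convexity bound $e^{(1-\gamma)x}-1\le(1-\gamma)(e^x-1)$.

Iterate over windows and set $\tau=\lceil T/\gamma\rceil$. Since $\Phi_\ell$ is non-increasing,

$$\Phi_\ell\le e^{\Phi_\ell}-1\le e^{-\gamma\lfloor\ell/T\rfloor}(e^{\Phi_0}-1)\le\Phi_0\,e^{1+\Phi_0-\ell/\tau}.\qquad∎$$

**Proof of the converse.** If $W$ is not observable, the decreasing subspaces $\bigcap_{k=1}^T\ker P_k$ are all nonzero. Their intersection therefore contains some $B\ne0$.

Take $X_0=(I+tB)^{1/2}$, padded with zero columns. Every $\xi_k$ vanishes, so the gap is constant in depth. As $t$ ranges over $[0,1/|\lambda_{\min}(B)|)$, the gap takes every nonnegative value. ∎

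## B Gradient norm bound

The derivative of $x\mapsto x/\|x\|$ has norm at most $1/\|x\|$. The squared row norms of $WX_{k-1}$ are the eigenvalues of $I+\xi_k$. Write the smallest as $e^{-u}$, with $u\ge0$. The Jacobian of layer $k$ then has log-norm at most $u/2$.

Since $\delta_k\ge e^{-u}-1+u\ge u^2/(2+u)$, we have $u\le\delta_k+\sqrt{2\delta_k}$. By the chain rule,

$$\log\left\|\frac{\partial X_L}{\partial X_\ell}\right\|_{op}\le\Phi_0+\sum_{k\ge1}\sqrt{\delta_k}.$$

Let $k_0=\tau\lceil1+\Phi_0\rceil$. By Cauchy–Schwarz, the first $k_0$ terms of the series sum to at most $\sqrt{k_0\Phi_0}$. For $j\ge0$, the terms with $k_0+j\tau<k\le k_0+(j+1)\tau$ sum to at most

$$\sqrt{\tau\,\Phi_{k_0+j\tau}}\le\sqrt{\tau\Phi_0}\,e^{-j/2},$$

where we used (2). Summing over $j$ proves (3) and completes Theorem 2. ∎

## C Observability of a Haar matrix

Write $W=ORO^\top$, where $O$ is Haar and independent of the real canonical form $R$. Almost surely, $R$ consists of $2\times2$ rotation blocks with angles $\theta_p\in(0,\pi)$ and at most two distinct scalar blocks $\pm1$. We assign the scalar blocks the angles $0$ and $\pi$. There are at most $d/2+1$ blocks. Let $\mathcal U(B)=WBW^\top$, a unitary operator on the complexification of $\mathcal S$.

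We use four known facts.

- **(F1)** Given $\det W$, the rotation angles form a determinantal process on $[0,\pi]$ with a projection kernel satisfying $K(x,x)\le d$ (Meckes, 2019, Chapter 3). By Hadamard's inequality, their $v$-point correlation function is at most $d^v$.
- **(F2)** If $F$ is $\lambda$-Lipschitz on $SO(d)$ in Frobenius norm, then $\Pr(|F-\mathbb EF|>t)\le2e^{-cdt^2/\lambda^2}$ for $d\ge3$ (Meckes, 2019, Theorem 5.17).
- **(F3)** Let $K\ge1$, and let $v_1,\dots,v_d\in\mathbb R^d$ be independent. Suppose $\|v_i\|\le K\sqrt d$ and $\mathbb E e^{|\langle v_i,x\rangle|/K}\le2$ for all unit $x$. Then $\sup_{\|x\|=1}\sum_i\langle v_i,x\rangle^2\le CK^2d$ with probability at least $1-2e^{-c\sqrt d}$ (Adamczak et al., 2011, Theorem 1).
- **(F4)** Esseen's inequality states that $\Pr(|\zeta|\le t)\le Ct\int_{|u|\le1/t}|\mathbb Ee^{iu\zeta}|\,du$ for any real random variable $\zeta$.

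### C.1 Almost-sure observability

The space $\bigcap_{k\ge1}\ker P_k$ is invariant under $\mathcal U$. If it is nonzero, then $\mathcal U$ has a complex symmetric eigenvector with zero diagonal. We rule this out.

The angles have a joint density. Hence, almost surely, each eigenvalue of $\mathcal U$ other than $1$ is simple. Its eigenvector is $uv^\top+vu^\top$ for eigenvectors $u,v$ of $W$. This has nonzero diagonal, because $O$ almost surely has no zero entries.

The symmetric matrices fixed by $\mathcal U$ are spanned by the projections onto the blocks. The diagonals of these projections are linearly independent when $O$ is a diagonal sign matrix. Linear dependence is a polynomial condition on $O$, so it has probability zero on both components of $\mathbb O_d$. ∎

For the rest of this appendix, $d$ exceeds a large absolute constant. Smaller $d$ are absorbed into the constant in the failure probability.

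### C.2 Reduction to short arcs

For an integer $N\ge2$, let $\Pi_\omega$ be the spectral projection of $\mathcal U$ onto the eigenvalues $e^{i\nu}$ with $|\nu-\omega|\le\pi/N$ modulo $2\pi$.

**Lemma C1.** *Suppose that, for every $\omega$ and every $B$ in the range of $\Pi_\omega$,*

$$\tfrac\alpha d\|B\|^2\le\|\operatorname{diag}B\|^2\le\tfrac\beta d\|B\|^2. \tag{8}$$

*Let $j_0=\lceil2\beta/\alpha\rceil$. Then the inequalities (4) hold with $T=2j_0N+1$, lower constant $\alpha N/(2d)$ and upper constant $(2j_0+1)\pi^2\beta N/(4d)$.*

*Proof.* Fix $B\in\mathcal S$ with $\|B\|=1$. Put $y_k=\|\operatorname{diag}\mathcal U^kB\|^2$ and $s_k=\frac{\sin(\pi k/N)}{\pi k/N}$, with $s_0=1$. Expanding in eigenvectors gives

$$\int_0^{2\pi}e^{ik\omega}\,\Pi_\omega B\,\frac{d\omega}{2\pi}=\frac{s_k}N\,\mathcal U^kB,\qquad\int_0^{2\pi}\|\Pi_\omega B\|^2\frac{d\omega}{2\pi}=\frac1N.$$

Parseval's identity for $\omega\mapsto\operatorname{diag}\Pi_\omega B$, together with (8), yields

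$$\alpha N/d\le\sum_{k\in\mathbb Z}s_k^2y_k\le\beta N/d.$$

For $|k|\le N/2$ we have $s_k^2\ge4/\pi^2$. Replacing $B$ by its iterates shows that any $N$ consecutive $y_k$ sum to at most $\pi^2\beta N/(4d)$. This gives the upper constant. It also gives

$$\sum_{|k|>j_0N}s_k^2y_k\le2\sum_{j\ge j_0}\frac1{\pi^2j^2}\cdot\frac{\pi^2\beta N}{4d}\le\frac{\beta N}{j_0d}\le\frac{\alpha N}{2d}.$$

Thus $\sum_{|k|\le j_0N}y_k\ge\alpha N/(2d)$. Shifting the index finishes the proof. ∎

### C.3 Short arcs carry sparse subspaces

Call a subspace $E\subset\mathcal S$ *thin* if $\dim E\le0.6d$ and its elements are supported on a common symmetric set $\Omega$ of at most $2d$ positions, with at most $d^{1/8}$ in each row.

**Lemma C2.** *Let $N=C_0d$, where $C_0$ is a large absolute integer. W.h.p. there are $N$ thin subspaces, determined by $R$, such that the range of each $\Pi_\omega$ lies in the complexification of $OEO^\top$ for one of them, $E$.*

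*Proof.* Let $\rho=2\pi/N$. Every arc in the definition of $\Pi_\omega$ lies within distance $\rho$ of one of the $N$ points of $\rho\mathbb Z$ modulo $2\pi$. Fix such a point $\omega_0$.

Conjugation by $R$ acts on the off-diagonal block $(p,q)$ with frequencies $\pm\theta_p\pm\theta_q$. On a diagonal rotation block, it fixes the scalar part and has frequencies $\pm2\theta_p$ on the traceless part.

Define a graph on the blocks. Join $p\ne q$ if one of $\pm\theta_p\pm\theta_q$ is within $\rho$ of $\omega_0$. Put a loop at $p$ if one of $\pm2\theta_p$ is. Let $E$ consist of the matrices in $\mathcal S$ whose off-diagonal blocks vanish outside the edges and whose diagonal blocks are scalar outside the loops. This space has the required containment property. It remains to show that it is thin.

*Degrees.* Given $\theta_p$, the angles of its neighbors lie in at most four intervals of length $2\rho\le1/d$. The same is true of the angles carrying loops. By (F1), an interval $[i/d,(i+2)/d]$ contains at least $j$ rotation angles with probability at most $2^j/j!$. Take $j=\lceil d^{1/10}\rceil$ and a union bound over $i$. W.h.p., all degrees and the number of loops are $O(d^{1/10})$.

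*Edges.* Let $Z$ count the ordered pairs of distinct adjacent rotation blocks. Expand $Z^j$ as a sum over $j$-tuples of pairs, classify the tuples by their pattern of equal indices, and apply (F1). Read the pairs from left to right, and integrate the angles in the reverse order. There are three cases.

- A pair with two new indices contributes a factor at most $8\pi\rho d^2$.
- A pair with one new index has at most $4j$ patterns, each contributing at most $8\rho d$.
- A pair with no new index has at most $4j^2$ patterns, each contributing at most $1$.

Therefore

$$\mathbb EZ^j\le\left(8\pi\rho d^2+32j\rho d+4j^2\right)^j.$$

For $j=\lfloor\sqrt d/50\rfloor$ and large $C_0$, this is at most $(d/300)^j$. Hence $\Pr(Z>d/100)\le3^{-j}$.

Including loops and scalar blocks, the graph w.h.p. has at most $d/50$ edges. It follows that

$$\dim E\le\tfrac d2+1+\tfrac{4d}{50}\le0.6d,\qquad|\Omega|\le d+\tfrac{8d}{50}\le 2d.$$

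Each row contains $O(d^{1/10})\le d^{1/8}$ positions. A union bound over $\omega_0$ concludes the proof. ∎

### C.4 One random diagonal controls a thin subspace

Fix a thin subspace $E$, and let $E_1$ be its unit sphere.

**Lemma C3 (Upper bound).** *There is an absolute constant $\beta$ such that, w.h.p., $\|\operatorname{diag}(OBO^\top)\|^2\le\beta/d$ for all $B\in E_1$.*

*Proof.* Put $F(M)=\sup_{B\in E_1}\|\operatorname{diag}(MBM^\top)\|$.

*The Gaussian case.* Let $H$ be a standard Gaussian $d\times d$ matrix with rows $g_i$. Let $v_i$ be the projection of $g_ig_i^\top$ onto $E$. For $B\in E_1$, the variable $\langle v_i,B\rangle=g_i^\top Bg_i$ is a centered Gaussian quadratic form of variance $2$. It is therefore subexponential with an absolute constant.

If row $p$ of $\Omega$ has $\Delta_p$ positions, then

$$\|v_i\|^2\le\sum_{(p,q)\in\Omega}g_{ip}^2g_{iq}^2\le\sum_p\Delta_pg_{ip}^4.$$

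The fourth root of the last sum is $d^{1/32}$-Lipschitz in $g_i$ and has mean at most $(6d)^{1/4}$. By Gaussian concentration, w.h.p. $\|v_i\|\le9\sqrt d$ for all $i$.

Embed $E$ in $\mathbb R^d$ and apply (F3) to the vectors $v_i\mathbf 1\{\|v_i\|\le9\sqrt d\}$. This shows that $F(H)\le C_1\sqrt d$ w.h.p. Since $F(H)\le\|H\|^2$, Cauchy–Schwarz gives

$$\mathbb E\big(F(H)-C_1\sqrt d\big)_+\le Ce^{-d^c}.$$

*Transfer to Haar measure.* Write $H=SO$, where $S=(HH^\top)^{1/2}$ is independent of the Haar matrix $O$. The law of $S$ is invariant under conjugation by signed permutations. So, for $M\in\mathcal S$,

$$\mathbb E\operatorname{diag}(SMS)=\kappa\operatorname{diag}M,\qquad\kappa=\mathbb ES_{11}^2-\mathbb ES_{12}^2.$$

We have $\mathbb E\operatorname{Tr}S^2=d^2$ and $\mathbb E\operatorname{Tr}S^4\le3d^3$. Hölder's inequality gives $\mathbb E\operatorname{Tr}S\ge d^{3/2}/\sqrt3$, and hence $\mathbb ES_{11}^2\ge d/3$. Also $\mathbb ES_{12}^2\le d/(d-1)$, so $\kappa\ge d/4$.

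By Jensen's inequality, $\kappa F(O)\le\mathbb E[F(H)\mid O]$. Consequently $\mathbb E(\kappa F(O)-C_1\sqrt d)_+\le Ce^{-d^c}$, and Markov's inequality concludes the proof. ∎

For the lower bound, we reveal the rows $o_1,\dots,o_d$ of $O$ one at a time. Let $m=\lfloor0.9d\rfloor$, and let $Q$ project onto the span of $o_{m+1},\dots,o_d$. The next lemma shows that the unrevealed rows retain a fixed fraction of every element of $E$.

**Lemma C4 (Compression).** *W.h.p., $\|QBQ\|\ge1/20$ for all $B\in E_1$.*

*Proof.* The law of $Q$ is rotation invariant. Diagonalizing $B\in E_1$ and using $\operatorname{Tr}B=0$, we find

$$\mathbb E\|QBQ\|^2=\mathbb EQ_{11}^2-\mathbb EQ_{12}^2\ge\tfrac1{100}-\tfrac1{d-1}\ge\tfrac1{200}.$$

On symmetric matrices, define the symmetric bilinear form

$$\Lambda(A,B)=\operatorname{Tr}(AQBQ)-\mathbb E\operatorname{Tr}(AQBQ).$$

It satisfies $|\Lambda(A,B)|\le2\|A\|\|B\|$ and is $4\|A\|\|B\|_{op}$-Lipschitz in $O$. Restricting $O$ to $SO(d)$ does not change the law of $Q$, so (F2) applies.

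Consider the symmetric matrices $B$ supported on $\Omega$, with $\|B\|\le1$ and entries in $d^{-1}\mathbb Z$. There are at most $e^{Cd\log d}$ of them. Split $B=B'+B''$, where $B'$ keeps the entries of modulus above $d^{-1/4}$. The matrix $B'$ has at most $\sqrt d$ nonzero entries, so it takes at most $e^{C\sqrt d\log d}$ values. Row sparsity gives $\|B''\|_{op}\le d^{-1/8}$. Now

$$\Lambda(B,B)=\Lambda(B',B')+\Lambda(2B'+B'',B'').$$

By (F2), the two terms exceed $10^{-3}$ in modulus with probabilities at most $2e^{-cd}$ and $2e^{-cd^{5/4}}$, respectively. Take a union bound over $B'$ for the first term and over $B$ for the second.

Rounding entries toward zero moves an element of $E_1$ onto this grid, with error at most $\sqrt{2/d}$. So w.h.p. $|\Lambda(B,B)|\le2\cdot10^{-3}+4\sqrt{2/d}\le1/400$ on $E_1$. Hence $\|QBQ\|^2\ge1/400$. ∎

A general quadratic form has small-ball exponent only $1/2$, which is too weak here. A small trace improves the exponent.

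**Lemma C5 (Small ball).** *Let $M$ be a symmetric $p\times p$ matrix with $\|M\|=1$ and $|\operatorname{Tr}M|\le1/4$. If $o$ is uniform on the unit sphere, then $\mathbb E|p\,o^\top Mo|^{-3/4}\le C$.*

*Proof.* Let $g$ be standard Gaussian and $\zeta=g^\top Mg$. The length and direction of $g$ are independent, and $\mathbb E\|g\|^{-3/2}\ge p^{-3/4}$. It therefore suffices to bound $\mathbb E|\zeta|^{-3/4}$.

Write $\zeta=\sum_i\lambda_ig_i^2$. Changing the sign of $M$ if necessary, assume $\lambda_1=\max_i|\lambda_i|$. Put $\sigma^2=1-\lambda_1^2$, which is positive by the trace condition. Since $\sum_{i<j}\lambda_i^2\lambda_j^2\ge\sigma^2/2$,

$$|\mathbb Ee^{iu\zeta}|=\prod_i(1+4\lambda_i^2u^2)^{-1/4}\le(1+8\sigma^2u^4)^{-1/4}.$$

For $t\le1/8$, put $\eta=t\log(1/t)$. By (F4),

$$\Pr(|\zeta|\le t)\le C\sigma^{-1/2}\eta. \tag{9}$$

Suppose now that $\sigma<1/2$. Then $\zeta'=\zeta-\lambda_1g_1^2$ has mean at most $-1/2$ and variance $2\sigma^2$, so $\Pr(\zeta'>-1/4)\le32\sigma^2$. For any value $\zeta'\le-1/4$, the event $|\zeta|\le t$ confines $\lambda_1g_1^2$ to an interval of length $2t$ inside $[1/8,\infty)$. Its density is bounded there. Thus

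$$\Pr(|\zeta|\le t)\le32\sigma^2+Ct. \tag{10}$$

Use (9) if $\sigma\ge\min(\frac12,\eta^{2/5})$, and (10) otherwise. In both cases $\Pr(|\zeta|\le t)\le C(t\log(1/t))^{4/5}$. Since $4/5>3/4$, integration proves the claim. ∎

**Lemma C6 (Lower bound).** *There is an absolute constant $\alpha>0$ such that, w.h.p., $\|\operatorname{diag}(OBO^\top)\|^2\ge\alpha/d$ for all $B\in E_1$.*

*Proof.* Fix $B\in E_1$ and put $z_i=o_i^\top Bo_i$. Let $B^{(i)}$ be the compression of $B$ to the orthogonal complement of $o_1,\dots,o_{i-1}$. These earlier rows determine the event

$$\mathcal H_i=\left\{\|B^{(i)}\|\ge\tfrac1{20},\ \ |\operatorname{Tr}B^{(i)}|\le\tfrac1{80}\right\}.$$

Given the earlier rows, $o_i$ is uniform on the sphere of that complement. Applying Lemma C5 successively gives

$$\mathbb E\prod_{i=1}^m\mathbf 1_{\mathcal H_i}\,|d z_i|^{-3/4}\le C^m.$$

Let $\varepsilon\le1/80$, and consider the event that $\|QBQ\|\ge1/20$ and $\|z\|\le\varepsilon/\sqrt d$. On this event, $\sum_i|z_i|\le\varepsilon$. For $i\le m$ we have $\operatorname{Tr}B^{(i)}=\sum_{j\ge i}z_j$ and $\|B^{(i)}\|\ge\|QBQ\|$, so $\mathcal H_i$ holds. The AM–GM inequality also gives $\prod_{i\le m}|dz_i|\le(2\varepsilon)^m$. By Markov's inequality, the event has probability at most $(C\varepsilon^{3/4})^m$.

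Take an $\varepsilon/(2\sqrt\beta)$-net of $E_1$ with at most $(C/\varepsilon)^{0.6d}$ points. Since $3m/4\ge0.65d$, the union of these events over the net has probability at most $(C\varepsilon^{0.05})^d$. For a small absolute $\varepsilon$, this is at most $e^{-d}$.

By Lemma C4, w.h.p. every net point therefore has $\|z\|>\varepsilon/\sqrt d$. Lemma C3 extends this to $\|z\|\ge\varepsilon/(2\sqrt d)$ on all of $E_1$. ∎

**Proof of Theorem 3.** The first assertion was proved in C.1. For the second, condition on a canonical form $R$ satisfying Lemma C2. Since $O$ is independent of $R$, Lemmas C3 and C6 apply to each of the $C_0d$ thin subspaces. After a union bound, and after separating real and imaginary parts, (8) holds w.h.p. Lemma C1 then gives (4) with $T\le Cd$ and absolute constants $a,b$. ∎

## D The depth threshold

**Proof of Theorem 4(i).** Let $U_k$ be the product of the first $k$ weight matrices, with $U_0=I$. Each map $B\mapsto\operatorname{diag}(U_kBU_k^\top)$ has rank $d-1$ on $\mathcal S$. Since $(L+1)(d-1)<\dim\mathcal S$, some $B\ne0$ lies in the kernels for all $0\le k\le L$.

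For $X_0=(I+tB)^{1/2}$, every $U_kX_0$ has unit rows, so $X_k=U_kX_0$. As in Appendix A, a suitable $t$ gives any prescribed gap. ∎

**Proof of Theorem 4(ii).** Let $T=d/2+1$. By Gow (2014, Corollary 2 with $q=2$), there is $W\in\mathbb O_d$ of order $T$ such that $W^k$ has entries $\pm d^{-1/2}$ for $1\le k<T$.

Each of these powers conjugates a traceless diagonal matrix to a matrix with zero diagonal. Hence $P_jP_k=0$ on $\mathcal S$ for distinct $j,k\in[T]$. Counting dimensions gives $\sum_{k=1}^TP_k=\mathrm{Id}$. So $W$ is $(T,1,1)$-observable, and Theorem 2 gives (2) and (3).

We next prove that

$$\Phi_T\le2^{14}h^4\Phi_0^2. \tag{11}$$

If $\Phi_0>1/(16h^2)$, this follows from monotonicity. Otherwise (7) holds with $b=1$, and (6) gives $\|B_s\|\le2\sqrt{\Phi_0}\le\frac12$ for all $s$.

For $J=(s,t]$, put $V=M_J-I$. Then

$$B_t-B_s=V+V^\top+VB_s+B_sV^\top+VG_sV^\top.$$

Define $Z_t=B_t-B_0+\sum_{k\le t}\xi_k\in\mathcal S$. By (7),

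$$\|Z_t-Z_s\|\le24h\,\delta(J)+16\sqrt{\Phi_0\delta(J)}+24\,\delta(J)\le64h\sqrt{\Phi_0\delta(J)}.$$

The projections are mutually orthogonal, so $\xi_k=P_k(B_0+Z_{k-1})$. Summing over $k$ yields

$$B_T=Z_T-\sum_{k=1}^TP_kZ_{k-1}.$$

The terms of this sum are orthogonal. Lemma A2 therefore gives

$$\|B_T\|\le64h\Phi_0+64h^2\Phi_0\le128h^2\Phi_0,$$

and (11) follows from (6).

Since $X_\ell$ has unit rows, it is the image of $W^{-1}X_\ell$ under one layer, and the two matrices have the same gap. Applying (11) to the input $W^{-1}X_\ell$ gives $\Phi_{\ell+d/2}\le2^{14}h^4\Phi_\ell^2$.

By (2), the quantity $2^{14}h^4\Phi_\ell$ falls below $1/e$ at some $\ell_0\le C\tau(\Phi_0+\log\log d)$. Each further $d/2$ layers replace it by at most its square. ∎

**Proof of (5).** The rotating frame is also defined for untied weights, with $U_k$ in place of $W^k$. If $\Phi_0\le1/16$, then $\|\xi_k\|\le\|B_{k-1}\|\le\frac12$, so $\delta_k\le\|\xi_k\|^2$ by (6).

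A uniform unit vector $o$ satisfies $\mathbb E(o^\top Bo)^2=2\|B\|^2/(d(d+2))$ for $B\in\mathcal S$. For independent Haar weights, it follows that

$$\mathbb E[\delta_k\mid X_{k-1}]\le\frac{2\|B_{k-1}\|^2}{d+2}\le\frac{8\,\Phi_{k-1}}{d+2}.$$

Iterating proves (5). ∎
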